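# Beam Alignment with Fewer Probes than Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam alignment (BA) selects the strongest of $K$ codebook beams of an $N$-antenna array from noisy power measurements. A recent bandit algorithm probes sums of consecutive beams, called super arms, and can stop after fewer than $N$ probes. We ask whether an algorithm can stop this early and still be correct with probability $1-\delta$ on every channel, and what super arms contribute. For each channel in a broad sparse class and every $\delta\le1/4$, we determine the optimal expected number of probes up to absolute constants. If $K\ge2N$ and the best beam has signal-to-noise ratio (SNR) $\rho$, this number is
$$N\min\Big\{1,\ \frac1{\ln\rho}\Big(\sqrt{\ln(1/\delta)}+\frac{\ln(1/\delta)}{\ln(K/N)}\Big)\Big\}+\frac{N\ln(1/\delta)}{\rho}.$$
The lower bound allows super arms of any length and phase feedback. It is attained by the *Two-Phase Jittered Sweep* (2PJS), which uses only single beams and power feedback. Thus $o(N)$ probes can suffice, the saving comes from oversampling the codebook, and super arms gain at most a constant factor.

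## I. Introduction

A millimeter-wave (mmWave) link carries data efficiently only after the transmitter has found a good narrow beam. An exhaustive sweep spends at least one time slot per beam, so much work has sought shorter procedures.

Most of this work assumes a simple channel. Liu *et al.* [2] compared the error exponents of exhaustive and hierarchical search for one path and ideal beam patterns. Chiu *et al.* [3] designed an adaptive single-path search over a hierarchical codebook. Hassanieh *et al.* [4] pointed out that paths can cancel inside a wide beam, and found $L$ paths with $O(L\log N)$ randomized multi-armed beams. Among bandit methods, Hashemi *et al.* [5] exploited unimodality, and Qin *et al.* [6] bounded the regret when the number of paths is bounded.

Our starting point is the work of Wei *et al.* [1], who treated BA as fixed-confidence pure exploration. An action in their model is the normalized sum of at most $J$ consecutive beams. Their algorithm, 2PHT&S, selects a group of beams and then a beam, each by a variant of Track-and-Stop [7]. With $N=64$ and $K=120$, it stops after as few as 48 probes, although the channel has 64 unknown complex coefficients.

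Can such an early stop be justified without trusting a channel model, and are super arms what makes it possible? The lower bound in [1] does not decide this, since it involves only single beams and treats their means as unrelated. Bounds that are tight as $\delta\to0$ can also miss the dominant cost at moderate confidence [8].

We answer both questions in three steps. First, we prove a lower bound for individual channels that does not depend on $J$. Second, we prove a Remez-type inequality for drawing one random beam from each group of consecutive beams. Third, we use it to build an algorithm that is correct on all channels and meets the lower bound on sparse ones. To our knowledge, neither the resulting rate nor this inequality was known.

Several ingredients are classical. The trade-off between main-lobe width and sidelobe level goes back to Dolph [9], and nearly invisible clusters are familiar from super-resolution [10]. The closest deterministic inequalities are the sharp Remez inequality [11] and the quantitative Logvinenko–Sereda theorem [12]. Bass and Gröchenig [13] studied random sampling from disjoint cells, with the different aim of sampling inequalities for a whole function class.

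Section II gives the model and the lower bound. Section III presents and analyzes 2PJS. Section IV works out examples, and Section V concludes.

## II. Problem Formulation

Throughout, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$ are positive and absolute.

### A. System Model

A base station has a half-wavelength uniform linear array with $N\ge3$ antennas. Its codebook consists of the $K\ge N$ beams
$$\mathbf f_k=\mathbf a(-1+2k/K),\quad k\in\mathbb Z_K,\qquad \mathbf a(y)=N^{-1/2}\big(e^{-i\pi ny}\big)_{n=0}^{N-1}.$$
Put $\kappa=K/N$ and $\xi=1-N/K$. Let $p$ be the transmit power and $\sigma^2$ the known noise variance. We identify a channel $\mathbf h\in\mathbb C^N$ with its *response*
$$F(x)=\frac{\sqrt p}{\sigma}\,\mathbf h^{\mathrm H}\mathbf a(-1+2x/N),\qquad F_k=F(k/\kappa).$$
The responses are exactly the polynomials of degree at most $N-1$ in $z=e^{-2\pi ix/N}$. One propagation path contributes a multiple of a translate of $D(x)=\frac1N\sum_{n=0}^{N-1}z^n$. A best beam $k^*$ maximizes $|F_k|$, and its SNR is $\rho=|F_{k^*}|^2$.

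### B. Problem Setup

As in [1], a *super arm* is a set $A$ of at most $J$ consecutive indices. Pulling $A(t)$ at time $t$ returns the normalized received power
$$R(t)=\big|F[A(t)]+Z_t\big|^2,\qquad F[A]=\frac{\sum_{k\in A}F_k}{\|\sum_{k\in A}\mathbf f_k\|},$$
where the $Z_t$ are independent $\mathcal{CN}(0,1)$ variables. We keep this exact law. The Gaussian approximation in [1] drops the noise floor $|Z_t|^2$, which matters here.

An algorithm may be adaptive and randomized. It stops at a time $\tau$ and recommends a beam $\hat k$. It is *$(\delta,J)$-PAC* if, on every channel, it recommends a beam that is not best with probability at most $\delta$, and it stops almost surely whenever the best beam is unique. We assume $\delta\le1/4$.

**Property 1.** *Every response $F$ satisfies the following.*

1. *$F(x)=\sum_{j\in\mathbb Z_N}F(j)D(x-j)$, and $|D(x)|\le\min\{1,1/(2|x|)\}$ for $|x|\le N/2$.*
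2. *The function $\tilde F(x)=e^{i\pi x}F(x)$ obeys $\|\tilde F^{(n)}\|_\infty\le\pi^n\|F\|_\infty$. Moreover, $\max_k|F_k|\ge\xi\|F\|_\infty$.*

*The codebook satisfies the following.*

3. *$\sum_k|\mathbf v^{\mathrm H}\mathbf f_k|^2=\kappa\|\mathbf v\|^2$ for all $\mathbf v\in\mathbb C^N$.*
4. *$\|\sum_{k\in A}\mathbf f_k\|\ge1$ for every nonempty $A$.*

Items 1 and 3 are standard Fourier facts. Item 2 combines Bernstein's inequality with M. Riesz's lemma [14, Sec. 5.1]. The latter gives $|F(x)|\ge\|F\|_\infty\cos\pi(x-x_0)$ within distance $1/2$ of a maximizer $x_0$, and $\cos(\pi/(2\kappa))\ge\xi$. For item 4, let $\phi(n)=|\sum_{k\in A}e^{2\pi ink/K}|^2$. The case $|A|=1$ is trivial, and otherwise
$$\Big\|\sum_{k\in A}\mathbf f_k\Big\|^2\ge\frac1{2N}\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)\phi(n)=\frac12\sum_{k,k'\in A}\Big|D\Big(\frac{k-k'}\kappa\Big)\Big|^2\ge\frac{|A|}2\ge1.$$

### C. Lower Bound on the Time Complexity

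Define
$$\Lambda=\ln\frac1\delta,\qquad \psi=\sqrt\Lambda+\Lambda\Big(\frac1{\ln(2\kappa)}+\ln\frac1\xi\Big),\qquad \Psi=\min\Big\{1,\frac\psi{\ln\rho}\Big\}+\frac\Lambda\rho,$$
with $\psi=\infty$ when $K=N$.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let a channel have a unique best beam and satisfy $\max\{2,\kappa\}\le\rho\le e^{cN}$. On this channel, for every $J$, every $(\delta,J)$-PAC algorithm has*
$$\mathbb E[\tau]\ge cN\Psi .$$
*This remains true if the algorithm observes $F[A(t)]+Z_t$ itself, and need only be correct on the given channel and those obtained from it by adding $O(\ln\rho)$ paths.*

*Proof.* See Appendix A. ∎

The idea is that a super arm sees a perturbation $S_k-S_{k-1}$ only through the values of $S$ at its two endpoints. We can confine $S$ to about $\ln\rho$ beamwidths, with sidelobes below the noise, and still have about $\ln\rho$ zeros to place freely. If $s$ endpoints fall in this window, we guess their positions and put the zeros there. Each guess needs precision $e^{-O(s)}$, so all succeed with probability $e^{-O(s^2)}$. This produces the term $\sqrt\Lambda$.

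## III. Our Algorithm: 2PJS

We first explain why fixed groups cannot be summed safely. We then describe 2PJS and bound its time complexity.

### A. A Baseline Algorithm

2PHT&S [1] pulls $K/J$ fixed super arms that partition the codebook, and then single beams from two adjacent groups. On runs that recommend $k^*$, every pulled arm $\{k+1,\dots,k'\}$ has its endpoints $k,k'$ in a fixed set of $K/J+3(J-1)$ indices.

If this number is below $N$, some nonzero response $S$ vanishes on that set. Adding a large multiple of $S(x)-S(x-1/\kappa)$ to $F$ then changes the best beam but not the probability of recommending $k^*$. For $(N,K,J)=(64,120,3)$ the number is 46. So 2PHT&S is not PAC over all channels at any SNR, and its early stop depends on a channel assumption, such as the sparsity assumed in [1].

### B. 2PJS

We keep the groups, but probe one random member of each. Fix a best beam $k^*$. Call $k$ an *$\ell$-witness* if $|F_k|\ge e^{-\ell}|F_{k^*}|$ and the cyclic distance from $k$ to $k^*$ is at most $\kappa e^\ell$. With $c_0=10^{-7}$, define
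$$B(\ell)=\max\{1,\ \kappa/8,\ c_0\kappa\ell/\psi\}.$$

**Theorem 2.** *Let $F$ be any response and let $1\le\ell\le\ln N$. Partition the codebook into groups of at most $B(\ell)$ consecutive beams, and draw one beam from each, uniformly and independently. Then an $\ell$-witness is drawn with probability at least $1-\delta^2$. If the groups have at most $\max\{1,\kappa/8\}$ beams, one is always drawn.*

*Proof.* See Appendix B. ∎

For comparison, the sharp Remez inequality [11] shows that the smallest possible length of $\{x\in[0,N):|F(x)|\ge e^{-\ell}\|F\|_\infty\}$ is of order $\ell$. Independent uniform directions therefore need order $N\Lambda/\ell$ draws to hit this set with probability $1-\delta$. On a fine codebook, Theorem 2 needs only order $N\sqrt\Lambda/\ell$.

The algorithm estimates $a_k=(1+|F_k|^2)^{1/2}$ by $\hat a_k$, the square root of the average of fresh rewards of beam $k$. Write $a_*=a_{k^*}$. Let $\bar j$ be the least integer with $2^{\bar j}\ge16N$, and set
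$$B_j=\lceil K2^{-j}\rceil,\qquad \beta_j=\ln(4K8^j/\delta),\qquad g(a)=\max\big\{e,\min\{\sqrt a,N^{1/8}\}\big\}.$$
Let $g_j=g$ for $j<\bar j$, and $g_j\equiv e$ for $j\ge\bar j$. Both $g_j(a)$ and $a/g_j(a)$ are nondecreasing in $a$.

**Algorithm 1 (2PJS).** Start with $\mathcal P=\emptyset$. For $j=1,2,\dots$, run the following round.

*Phase I: locate the strong directions.*

1. If $j\le\bar j$, split the codebook into at most $2^j$ groups of at most $B_j$ consecutive beams. Add a uniformly random beam of each group to $\mathcal P$.
2. Estimate each beam of $\mathcal P$ from $n_j=\lceil2^j/N\rceil$ pulls. Put $\epsilon_j=2\sqrt{\beta_j/n_j}$.
3. Call the $\lceil\sqrt N\rceil$ beams with the largest estimates *leaders*. If $|\mathcal P|\le\sqrt N$ or $\epsilon_j\le1/K$, all beams of $\mathcal P$ are leaders.
4. Let $U$ be the largest value of $\hat a_k+\epsilon_j$ over non-leaders in $\mathcal P$, or $0$ if there are none.

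*Phase II: compare the nearby beams.*

5. Let $\mathcal Q$ be the set of beams within cyclic distance $3\kappa N^{1/8}$ of a leader. Estimate each from $n'_j=\lceil2^j/|\mathcal Q|\rceil$ pulls. Put $\epsilon'_j=2\sqrt{\beta_j/n'_j}$.
6. Let $\hat k$ have the largest of these estimates, and put $V=\max\{1,\hat a_{\hat k}-\epsilon'_j\}$. Stop and recommend $\hat k$ if all of the following hold:
   - (S1) $\hat a_{\hat k}>\hat a_k+2\epsilon'_j$ for all other $k\in\mathcal Q$;
   - (S2) $U<V/g_j(V)$;
   - (S3) $j\ge\bar j$ or $B_j\le B(\ln g(V))$.

Condition (S3) checks that the sweep was dense enough to contain a witness, and (S2) checks that any such witness is a leader. The algorithm needs no knowledge of $\rho$, the gaps, or the number of paths.

**Lemma 1.** *2PJS is $(\delta,1)$-PAC.*

*Proof.* See Appendix C. ∎

### C. Time Complexity Analysis of 2PJS

Call an instance *sparse* if $\ln^3N\le\rho\le N^{10}$, $\kappa\le\min\{\rho,N^{1/16}\}$, and
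$$|\mathbf h^{\mathrm H}\mathbf f_{k^*}|^2\ge N^{-1/8}\|\mathbf h\|^2,\qquad |F_k|^2\le(1-N^{-1/8})\rho\quad(k\ne k^*).$$
The best beam may thus capture a vanishing share of the channel energy and lead by a vanishing relative margin. No path model is imposed.

**Theorem 3.** *There is an absolute $N_0$ such that, for $N\ge N_0$, 2PJS has $\mathbb E[\tau]\le CN\Psi$ on every sparse instance. Consequently, on every such instance, for every $J$ and every $\delta\le1/4$,*
$$\inf_{(\delta,J)\text{-PAC algorithms}}\mathbb E[\tau]=\Theta(N\Psi).$$

*Proof.* Call a round *accurate* if all its estimates are within their radii $\epsilon_j$ or $\epsilon'_j$ of the true values. Put $\ell_j=\ln g_j(a_*)$ and $C_0=160/c_0$. Let $j_1$ be the least $j$ with $2^j\ge C_0N\Psi$. We use the following lemma, proved in Appendix D.

**Lemma 2.** *Under the hypotheses of Theorem 3:*

1. *If $j_1\le j<\bar j$, then $B_j\le B(\ln g(a_*/2))\le B(\ell_j)$.*
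2. *Round $j\ge j_1$ stops if it is accurate and $\mathcal P$ contains an $\ell_j$-witness.*
3. *Every round $j$ uses $O(2^j+N^{11/16})$ pulls.*

Round $j$ is inaccurate with probability at most $8^{-j}$ (Appendix C). By Theorem 2, each round $j_1\le j<\bar j$ independently draws an $(\ln g(a_*))$-witness with probability at least $15/16$. Round $\bar j$ always draws a $1$-witness.

Hence the algorithm continues past round $j\ge j_1$ with probability at most $8^{-j}+16^{-(j-j_1+1)}$. The term $N^{11/16}$ in the cost matters only while $2^j<N$. Summing gives
$$\mathbb E[\tau]=O\big(2^{j_1}+N^{11/16}\ln N\big)=O(N\Psi),$$
because $\Psi\ge1/(10\ln N)$. Theorem 1 and Lemma 1 give the second claim. ∎

Table I lists the four resulting regimes. The first is visible only for large $\kappa$.

**Table I. Optimal time complexity on sparse instances with $K\ge2N$**

| Range of $\Lambda=\ln(1/\delta)$ | Order of $\mathbb E[\tau]$, for every $J$ |
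|---|---|
| $\Lambda\le\ln^2\kappa$ | $N\sqrt\Lambda/\ln\rho$ |
| $\ln^2\kappa\le\Lambda\le\ln\kappa\,\ln\rho$ | $N\Lambda/(\ln\kappa\,\ln\rho)$ |
| $\ln\kappa\,\ln\rho\le\Lambda\le\rho$ | $N$ |
| $\Lambda\ge\rho$ | $N\Lambda/\rho$ |

## IV. Worked Examples

Consider one path aligned with a codebook beam, at 0 dB SNR before beamforming, so that $\rho=N$. We have $|D(x)|^2\le1-c\min\{1,x^2\}$ for $|x|\le N/2$. The instance is therefore sparse for large $N$ whenever $\kappa=O(N^{1/20})$, and Theorem 3 gives Table II.

**Table II. Order of the optimal number of probes for one path with $\rho=N$**

| Codebook size $K$ (rounded) | $\delta=0.1$ | $\delta=1/N$ |
|---|---|---|
| $N$ | $N$ | $N$ |
| $N+N/\ln N$ | $N\ln\ln N/\ln N$ | $N$ |
| $2N$ | $N/\ln N$ | $N$ |
| $N^{21/20}$ | $N/\ln N$ | $N/\sqrt{\ln N}$ |

Adding beams makes the best one faster to identify here. The dominant cost is ruling out a hidden cluster of paths, and a finer codebook makes the probe positions harder to evade.

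These are statements about orders of growth. We have not optimized the constants or run simulations, and we claim no speed-up at $N=64$.

## V. Conclusion

We determined the instance-optimal time complexity of the bandit BA problem on sparse instances, for every $\delta\le1/4$, when correctness is required on all channels. Oversampling can reduce the cost below $N$ by a factor of order $\ln\rho$, and by no more. Super arms and phase feedback change it by at most a constant factor.

The lower bound has two limits of scope. Its first term relies on probes being sums of consecutive beams, so it does not cover the multi-armed beams of [4]. It also does not cover algorithms that are promised a fixed number of paths.

## Appendix A: Proof of Theorem 1

### A. Change of measure

Call a response $G$ *harmful* if $k^*$ is a best beam of neither $F+G$ nor $F-G$. For a sequence of super arms, let $\mathcal E_G=\sum_t|G[A(t)]|^2$.

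**Lemma 3.** *Let $G$ be a random response with finitely many values. Suppose that*
$$\mathbb E_G\big[\mathbf 1\{G\text{ harmful}\}\,e^{-\mathcal E_G}\big]\ge\sqrt\delta$$
*for every fixed sequence of at most $m$ super arms. Then $\mathbb E_F[\tau]\ge m/4$.*

*Proof.* Give the algorithm the complex observations, and let $E=\{\tau\le m,\ \hat k=k^*\}$. At time $\tau$, the likelihood ratio of $F\pm G$ to $F$ is
$$\exp\Big(\pm2\,\mathrm{Re}\sum_{t\le\tau}\overline{G[A(t)]}Z_t-\mathcal E_G\Big).$$
As in the usual symmetrization for shifted Gaussian measures, the average of the two ratios is at least $e^{-\mathcal E_G}$. So $\delta\ge\mathbb E_F[\mathbf 1_Ee^{-\mathcal E_G}]$ for each harmful $G$. Averaging over $G$ gives $\delta\ge\sqrt\delta\,\mathbb P_F(E)$. Hence $\mathbb P_F(\tau>m)\ge1-\delta-\sqrt\delta\ge1/4$. ∎

First take $G(x)=5\sqrt\rho\,D(x-u/\kappa)$, with $u$ uniform over the indices at cyclic distance at least $\kappa$ from $k^*$. There are at least $K/2$ such indices, since $2\le e^{cN}$ forces $N$ to be large. This $G$ is harmful, because
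$$|F_u\pm G_u|\ge4\sqrt\rho,\qquad |F_{k^*}\pm G_{k^*}|\le3.5\sqrt\rho.$$
Property 1.3 gives $\mathbb E_G[\mathcal E_G]\le50\rho m/N$. Jensen's inequality and Lemma 3, with $m=N\Lambda/(100\rho)$, yield $\mathbb E[\tau]\ge N\Lambda/(400\rho)$.

It remains to prove
$$\mathbb E[\tau]\ge cN\min\{1,\psi/\ln\rho\}.\tag{1}$$

### B. Placing a hidden cluster

**Lemma 4.** *Let $I$ consist of $w\le K/10-1$ consecutive indices. Let $s\in\{0,\dots,w\}$ and $0\le\eta\le1/(100w^2\sqrt\rho)$. Suppose a random response $S$ with finitely many values satisfies:*

- *(a) $\max_{k\in I}|S_k|\ge1$ always;*
- *(b) $\sum_{k\notin I}e_k^2\le\eta^2$, where $e_k$ is the largest possible value of $|S_k|$;*
- *(c) for each $X\subseteq I$ with $|X|\le s$, the event that $|S_k|\le\eta$ for all $k\in X$ has probability at least $2\sqrt\delta$.*

*Then $\mathbb E[\tau]\ge K(s+1)/(80w)$.*

*Proof.* Let $u$ be uniform on $\mathbb Z_K$ and independent of $S$. Put $M=8w\sqrt\rho$, and let $G$ be the response with $G_k=M(S_{k-u}-S_{k-u-1})$.

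Just before $I$ we have $|S_k|\le1/2$, and within $w$ steps it reaches $1$. Hence $\max_k|G_k|\ge4\sqrt\rho$. If $k^*$ and $k^*-1$ lie outside $I+u$, then $|G_{k^*}|\le2M\eta<\sqrt\rho$, so $G$ is harmful.

For $A=\{k+1,\dots,k'\}$, telescoping and Property 1.4 give
$$|G[A]|^2\le2M^2\big(|S_{k-u}|^2+|S_{k'-u}|^2\big).$$
Fix at most $m=K(s+1)/(20w)$ super arms, and list their endpoints with multiplicity. By Markov's inequality, each of the following has probability at most $1/10$ over $u$:

- $k^*$ or $k^*-1$ lies in $I+u$;
- more than $s$ endpoints lie in $I+u$;
- the sum of $e_{k-u}^2$ over endpoints $k\notin I+u$ exceeds $2\eta^2$.

The last sum has mean at most $2m\eta^2/K\le\eta^2/5$. For any $u$ outside these events, (c) shows that, with probability at least $2\sqrt\delta$,
$$\mathcal E_G\le2M^2(s+2)\eta^2\le0.04.$$
Since $0.7\cdot2e^{-0.04}>1$, Lemma 3 applies. ∎

Condition (c) is automatic for $s=0$. In both constructions below, $s\ge1$ implies $\Lambda\ge4$. A success probability of $e^{-\Lambda/4}$ then suffices for (c). Put $\xi_0=10^{-6}$.

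### C. The case $\xi\ge\xi_0$

Let $r=\lceil C_1\ln\rho\rceil$ and $I=\{k:|k|\le6r\kappa\}$, so $r\le w\le13r\kappa$. The required upper bound on $w$ holds when the constant in $\rho\le e^{cN}$ is small.

Given a list of at most $r$ real *free zeros*, let $S$ be the polynomial in $z$ whose zeros, in the variable $x$, are these points and the $N-2r-1$ integers modulo $N$ outside $[-r,r]$. Multiplicities add. Scale it so that $\|S\|_\infty=1/\xi_0$.

By Property 1.1, $S$ has at most $2r+1$ paths. Its degree is at most $N-1-r$, so Property 1.1 also applies to $(z-1)^rS$. Using $4|x|/N\le|z-1|\le2\pi|x|/N$ for $|x|\le N/2$, we obtain
$$|S(x)|\le\frac{2r+1}{\xi_0}\Big(\frac{\pi r}{2|x|}\Big)^r\le\frac{3re^{-r}}{\xi_0}\Big(\frac{6r}{|x|}\Big)^r .$$
The sum of $(6r/|x|)^{2r}$ over the codebook points with $6r<|x|\le N/2$ is at most $14\kappa$. So (b) holds with $\eta=12r\sqrt\kappa\,e^{-r}/\xi_0$.

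As $\kappa\le\rho$, we have $\eta w^2\sqrt\rho\le Cr^3\rho^3e^{-r}\le1/100$ for a large absolute $C_1$. By Property 1.2, some $|S_k|$ is at least $1$. This $k$ must lie in $I$, which proves (a).

For (c), let $1\le s\le r$ and $q=\lfloor r/s\rfloor\ge r/(2s)$. We cover the window by $n\ge s$ cells. To each cell we assign at most $q$ free zeros that force $|S|\le\eta$ on it. We then use the zeros of a uniformly random set of $s$ cells. These cells cover $X$ with probability at least $\binom ns^{-1}\ge(s/(en))^s$. There are two ways to choose the cells.

*Exact zeros.* Use cells of $q$ consecutive indices, the last possibly shorter, with a simple zero at each index. Then $n\le27s\kappa$, and the probability is at least $(74\kappa)^{-s}\ge e^{-7s\ln(2\kappa)}$.

*Multiple zeros.* Cover $[-6r,6r]$ by intervals of length $qe^{-2s}/5$, each with a $q$-fold zero at its midpoint. On a chosen interval, Taylor's formula and Property 1.2 give
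$$|S(x)|\le\frac{(\pi qe^{-2s}/10)^q}{\xi_0\,q!}\le\frac{e^{-2sq}}{\xi_0}\le\eta .$$
Here $n\le121se^{2s}$, so the probability is at least $(329e^{2s})^{-s}\ge e^{-8s^2}$.

One of the two choices therefore satisfies (c) with
$$s=\min\Big\{r,\ \Big\lfloor\max\Big\{\sqrt{\Lambda/32},\ \frac{\Lambda}{28\ln(2\kappa)}\Big\}\Big\rfloor\Big\}.$$
Lemma 4 gives $\mathbb E[\tau]\ge N(s+1)/(1040r)$. This proves (1), because $\ln(1/\xi)\le C/\ln(2\kappa)$ when $\xi\ge\xi_0$.

### D. The case $\xi<\xi_0$

Let $b=\lceil50\ln\rho/\ln(1/\xi)\rceil$, with $b=1$ if $\xi=0$. Take $I=\{1,\dots,4b\}$, whose size is again admissible. Let $Y$ be a uniformly random $(b+1)$-subset of $I$.

For each $Y$, fix a vector $y$ supported on $Y$, with $\max_k|y_k|=2$, such that $\hat y(\omega)=\sum_ky_ke^{i\omega k}$ vanishes to order $b$ at $\omega_0=2\pi-\pi\xi$. This is possible because there are $b$ linear conditions on $b+1$ unknowns. Put
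$$S(x)=\kappa^{-1}\sum_ky_kD(x-k/\kappa),$$
a response with at most $b+1$ paths.

The sequence $(S_k)$ is $y$ with the frequencies $2\pi n/K$, $N\le n<K$, removed. These frequencies lie within $\pi\xi$ of $\omega_0$. There Taylor's formula gives
$$|\hat y|\le2(b+1)\frac{(4b\pi\xi)^b}{b!}\le(140\xi)^b.$$
By Parseval's identity, $\sum_k|S_k-y_k|^2\le(140\xi)^{2b}$. The sum of this bound over the at most $16^b$ choices of $Y$ is at most $\xi^b$. So (a) and (b) hold with $\eta=\xi^{b/2}$. Since $b^2\xi^{b/4}\le1$, we also have $100w^2\sqrt\rho\,\eta\le1600\rho^{-12}\le1$.

If $Y$ avoids $X$, then $|S_k|\le\eta$ on $X$. For $|X|\le s\le b$, this has probability at least
$$\prod_{j=0}^{s-1}\Big(1-\frac{b+1}{4b-j}\Big)\ge2^{-s}.$$
Thus (c) holds with $s=\min\{b,\lfloor\Lambda/4\rfloor\}$. Lemma 4 gives $\mathbb E[\tau]\ge cN\min\{1,\Lambda\ln(1/\xi)/\ln\rho\}$. This proves (1), since here $\psi\le C\Lambda\ln(1/\xi)$.

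Every perturbation used in this appendix has $O(\ln\rho)$ paths, which completes the proof. ∎

## Appendix B: Proof of Theorem 2

We may assume $F\neq0$, $k^*=0$ and $|F_0|=1$. Write $B=B(\ell)$.

### A. Groups of at most $\max\{1,\kappa/8\}$ beams

If the groups are singletons, beam $0$ is drawn. Otherwise $\kappa\ge8$, so $\|F\|_\infty\le8/7$. The beam drawn from the group of $0$ has $|k/\kappa|\le1/8$. Property 1.2 then gives $|F_k|\ge1-\pi/7>e^{-1}$.

From now on, $B=c_0\kappa\ell/\psi>\max\{1,\kappa/8\}$. In particular, $\xi>0$.

### B. The case $\kappa<2\cdot10^4$

Let $b=\lceil2\Lambda B\rceil\le3\Lambda B$ and $R=\lceil40b/\xi^3\rceil$. In this case $\psi\ge\Lambda\ln(e/\xi)/11$, so the choice of $c_0$ gives $8b\ln(e/\xi)\le\ell$. Therefore
$$4R(9/\xi)^b\le(e/\xi)^{8b}\le e^\ell\le N.\tag{2}$$
Let $Y$ be the set of integers $0<|k|\le R$ with $|F_k|\ge e^{-\ell}$. By (2), these are distinct beams and are $\ell$-witnesses. It suffices to show $|Y|>b$, since all of them are missed with probability at most $e^{-|Y|/B}$, which is then at most $\delta^2$.

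Suppose $|Y|\le b$. We use a Prony-type annihilating polynomial, multiplied by a window:
$$T(t)=\Big(\frac{\sin(\xi t/b)}{\xi t/b}\Big)^{3b}\prod_{k\in Y}\Big(1-\frac tk\Big).$$
The $j$th smallest modulus in $Y$ is at least $j/2$. So the product has modulus at most $(b+2|t|)^b/b!\le(e+2e|t|/b)^b$. Hence, for real $t$,
$$|T(t)|\le(9/\xi)^b\max\{1,\xi|t|/b\}^{-2b}.$$
Comparison with an integral gives
$$\sum_{|k|>R}|T(k)|\le\frac2\xi\Big(\frac{9\xi}{40}\Big)^b\le0.45.$$

The function $T$ is integrable and has exponential type $3\xi$, so its Fourier transform is supported in $[-3\xi,3\xi]$. All frequencies of the sequence $e^{-i\pi\xi k}F_k$ are at distance at least $\pi\xi$ from $2\pi\mathbb Z$. Poisson summation thus gives
$$\sum_{k\in\mathbb Z}e^{-i\pi\xi k}F_kT(k)=0.$$
The term $k=0$ has modulus $1$, and the terms with $k\in Y$ vanish. By (2) and $|F_k|\le1$, the other terms total at most $2R(9/\xi)^be^{-\ell}+0.45<1$. This is a contradiction.

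### C. The case $\kappa\ge2\cdot10^4$

Set
$$W=8B/\kappa>1,\qquad t=\big\lceil\max\{\sqrt{2\Lambda},\,4\Lambda/\ln\kappa\}\big\rceil,\qquad \alpha=\max\{e^{-t},\kappa^{-1/2}\}.$$
Then $\alpha^t\le\delta^2$. Also $t\le6\psi$, so $707tW\le\ell$.

Starting with the group of $0$ and moving right, merge groups into $4t$ consecutive blocks, each with between $\kappa W$ and $2\kappa W$ beams. All of them lie in $|x|\le8tW\le\ell$. So a non-witness in these blocks has $|F_k|<e^{-\ell}$.

The probability of drawing no witness in a block is the product of the non-witness fractions of its groups. This is at most the non-witness fraction of the whole block. If $t$ of the $2t$ odd-numbered blocks have fraction below $\alpha$, the miss probability is at most $\alpha^t$, and we are done.

Otherwise, select $t$ odd-numbered blocks with fraction at least $\alpha$. Let $n=\lceil100W\rceil$, so $n\le101W\le\alpha\kappa W$. In each selected block, take every $\lfloor\alpha\kappa W/n\rfloor$th non-witness to obtain $n$ nodes. In the variable $x$, they are at least $\alpha W/(2n)$ apart. Nodes in the $j$th and $j'$th selected blocks are at least $|j-j'|W$ apart. There are $\nu=tn$ nodes in total, and $100\le\nu\le\ell/7$.

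Interpolate $\tilde F$ at these nodes by an algebraic polynomial in $x$, and evaluate at $0$. Since $\|F\|_\infty\le2$, Property 1.2 and the Hermite–Genocchi formula bound the remainder by
$$\frac{2(8\pi tW)^\nu}{\nu!}\le2\Big(\frac{8e\pi}{100}\Big)^\nu<\frac12 .$$

To bound the Lagrange basis, use $(j-1)!\,(d-j)!\ge(d/(2e))^{d-1}$ for $1\le j\le d$. Apply it with $d=n$ inside a block and with $d=t$ across blocks. The product of the distances from one node to all the others is then at least
$$\Big(\frac{\alpha W}{4e}\Big)^{n-1}\Big(\frac{tW}{2e}\Big)^{(t-1)n}.$$
Each node is within $8tW$ of $0$. Since $\alpha\ge e^{-t}$, each basis polynomial has modulus at $0$ at most
$$(32et/\alpha)^{n-1}(16e)^{(t-1)n}\le(16e^3)^\nu\le e^{6\nu}.$$
The interpolant therefore has modulus at most $\nu e^{6\nu-\ell}<1/2$ at $0$. This gives $|F_0|<1$, a contradiction. ∎

## Appendix C: Proof of Lemma 1

An estimate $\hat a_k$ from $n$ pulls is a $(2n)^{-1/2}$-Lipschitz function of $2n$ standard Gaussian variables, and $\mathbb E[\hat a_k^2]=a_k^2$. The Gaussian Poincaré and concentration inequalities [15] give
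$$\mathrm{Var}(\hat a_k)\le\frac1{2n},\qquad \mathbb P\big(|\hat a_k-\mathbb E\hat a_k|>v\big)\le2e^{-nv^2}.$$
The first implies $|\mathbb E\hat a_k-a_k|\le(2n)^{-1/2}$. Hence $|\hat a_k-a_k|\le2\sqrt{\beta_j/n}$ except with probability $2e^{-\beta_j}$. A round makes at most $2K$ estimates, so round $j$ is inaccurate with probability at most $\delta8^{-j}$.

Make all the random draws of step 1 in advance. Let $j_0\le\bar j$ be the first round with $B_{j_0}\le B(\ln g(a_*))$; this round is not random. By Theorem 2, with probability at least $1-\delta/7-\delta^2\ge1-\delta$, all rounds are accurate and the draw for round $j_0$ contains an $(\ln g(a_*))$-witness. Assume this event, and suppose round $j$ stops.

We have $V\le a_*$. If $j<\bar j$, then (S3) implies $j\ge j_0$. If $j\ge\bar j$, then $\mathcal P$ contains a $1$-witness, because $B_{\bar j}\le\max\{1,\kappa/8\}$. In both cases $\mathcal P$ contains an $(\ln g_j(a_*))$-witness $k$. By (S2),
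$$a_k\ge a_*/g_j(a_*)\ge V/g_j(V)>U.$$
So $k$ is a leader. Its distance from $k^*$ is at most $\kappa g_j(a_*)\le3\kappa N^{1/8}$, so $k^*\in\mathcal Q$. Accuracy and (S1) now force $\hat k=k^*$.

Finally, for all large $j$, every beam of $\mathcal P$ is a leader. Then $k^*\in\mathcal Q$, and (S2) and (S3) hold. Since $\epsilon'_j\to0$, every sufficiently late accurate round stops if the best beam is unique. Thus $\tau<\infty$ almost surely. ∎

## Appendix D: Proof of Lemma 2

All $o(\cdot)$ terms refer to $N\to\infty$, uniformly over $\delta$ and sparse instances.

*Item 1.* If $j_1\le j<\bar j$, then $C_0N\Psi\le2^j<16N$, so $\Psi<1$. Hence $\psi/\ln\rho\le\Psi<1$, and
$$B_j\le\max\{1,2K2^{-j}\}\le\max\Big\{1,\frac{2\kappa\ln\rho}{C_0\psi}\Big\}.$$
For large $N$, the bounds on $\rho$ give $\ln g(a_*/2)\ge(\ln\rho)/80$. The claim follows from $C_0=160/c_0$.

*Item 3.* We have $|\mathcal P|\le\min\{2^{j+1},64N\}$, so Phase I uses $O(2^j)$ pulls. Phase II uses at most $2^j+|\mathcal Q|$. If $\epsilon_j>1/K$, then $|\mathcal Q|=O(\kappa N^{5/8})=O(N^{11/16})$. Otherwise $n_j\ge4K^2$, and $|\mathcal Q|\le K\le2^j$.

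*Item 2.* We first bound the radii. For large $N$, we have $\beta_{j_1}\le5(\Lambda+\ln N)$ and $\Psi\ge(\Lambda+\ln N)/\rho$. Since $\beta_j2^{-j}$ is decreasing,
$$\beta_j2^{-j}\le\frac{5\rho}{C_0N}\qquad(j\ge j_1).\tag{3}$$

Put $\lambda=a_*/g_j(a_*)$, which is at least $\rho^{1/4}$ for large $N$. We claim that $\epsilon_j\le\lambda/20$. For $j\ge\bar j$, this follows from $\lambda=a_*/e$ and the bound $\epsilon_j^2\le20\rho/C_0$ given by (3). For $j<\bar j$, the proof of item 1 gives $\Lambda\le\ln^2\rho$. Then
$$\epsilon_j^2\le4\beta_j=O(\ln N+\ln^2\rho)=o(\sqrt\rho).$$

Next, $\epsilon'_j=o(N^{-1/8}\sqrt\rho)$. If $\epsilon_j>1/K$, this holds because (3) gives $(\epsilon'_j)^2=O(N^{-5/16}\rho)$. Otherwise $n'_j\ge n_j/(2\kappa)$, so $\epsilon'_j\le\sqrt{2\kappa}/K\le2/N$.

By Property 1.3 and sparsity, $\sum_k|F_k|^2\le\kappa N^{1/8}\rho$. A beam with $a_k>\lambda/4$ has $|F_k|\ge\lambda/5$. The number of such beams is therefore at most
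$$25\kappa N^{1/8}g_j(a_*)^2=O(N^{7/16})<\sqrt N.$$
In an accurate round, every non-leader thus has estimate at most $\lambda/4+\epsilon_j$. So $U\le0.35\lambda$. The witness has estimate at least $0.95\lambda$, so it is a leader and $k^*\in\mathcal Q$.

For $k\ne k^*$, sparsity gives $a_*-a_k\ge N^{-1/8}\sqrt\rho/3>4\epsilon'_j$. Hence $\hat k=k^*$ and (S1) holds. Moreover $V\ge a_*/2$, so $V/g_j(V)\ge\lambda/2>U$, which is (S2). Item 1 gives (S3). ∎
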